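\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{The Cost of Eliminating Auxiliary Matrices\\ from Riccati Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Verriest asked in 2004 whether Riccati stability of a pair of real $n\times n$ matrices can be characterized without additional matrices, as the Lyapunov inequality is characterized by eigenvalues. Humpherys recently expressed the property through a radius $\rho_R$, defined as a maximum over frequencies and directions. We determine what it costs to remove such variables. For large $n$, an exact criterion built from polynomial inequalities of degree at most $D\ge2$ and one quantifier over $m$ real variables must satisfy $(m+1)\log D\ge cn^2$, where $c>0$ is absolute. The order of this bound is sharp for bounded $D$, where order $n^2$ variables are needed, and for $m=0$. Moreover, there are integer pairs whose radius cannot be reached from the rationals by any finite sequence of arithmetic operations and eigenvalue problems of order at most $2^{cn^2}$, while one problem of order $2^{O(n^2)}$ always suffices. Finally, deciding Riccati stability of a rational pair is polynomial-time equivalent to deciding strict feasibility of an arbitrary rational linear matrix inequality. All three obstructions persist for delay systems whose characteristic function does not depend on the delay.
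\end{abstract}

\section{Introduction}

A stability test is most informative when it can be read from the coefficients of the system. For the delay equation
\begin{equation}\label{eq:delay}
\dot x(t)=Ax(t)+Bx(t-\tau),\qquad A,B\in\mathbb R^{n\times n},
\end{equation}
the standard test is not of this kind. It searches for $P,Q>0$ that make Krasovskii's functional $x(t)^TPx(t)+\int_{t-\tau}^tx(s)^TQx(s)\,ds$ decrease, by solving the linear matrix inequality (LMI)
\begin{equation}\label{eq:lmi}
\begin{bmatrix}A^TP+PA+Q&PB\\ B^TP&-Q\end{bmatrix}<0.
\end{equation}
If the search succeeds, the pair $(A,B)$ is called \emph{Riccati-stable}, and \eqref{eq:delay} is stable for every delay. We call $n$ the order of the pair.

For $B=0$, Lyapunov's theorem replaces the search by a condition on the eigenvalues of $A$. Verriest \cite{Verriest2004} posed the problem of finding a similar elimination for general $B$, and there were reasons to expect one. The small-gain condition, which is stronger than Riccati stability, is decided by a Hamiltonian matrix of order $2n$ \cite{ZDG1996}. Stability for all constant delays, which is weaker, is decided by eigenvalue problems of order $O(n^2)$ \cite{ChenGuNett1995}. For positive systems, Riccati stability itself means that $A+B$ is Hurwitz \cite{Mason2012}.

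The closest work on the general problem is that of Humpherys \cite{Humpherys2026}. For a compact set $\Sigma\subset\mathbb C^{p\times p}$ containing zero, put
\[
\rho(\Sigma)=\inf_{H>0}\ \sup_{X\in\Sigma}\|H^{1/2}XH^{-1/2}\|_2 .
\]
A \emph{balance at level $t$} is a finite list of matrices $X_j\in\Sigma$ and vectors $z_j\in\mathbb C^p$, the vectors not all zero, with
\begin{equation}\label{eq:balance}
\sum_jX_jz_jz_j^HX_j^H\succeq t\sum_jz_jz_j^H .
\end{equation}
For Hurwitz $A$, let $\rho_R(A,B)$ be the value of $\rho$ on $\{(i\omega I-A)^{-1}B:\omega\in\mathbb R\}\cup\{0\}$.

\begin{theorem}[Humpherys \cite{Humpherys2026}]\label{thm:hum}
The largest level of a balance is $\rho(\Sigma)^2$, and it is attained with at most $p^2+1$ terms. A real pair is Riccati-stable if and only if $A$ is Hurwitz and $\rho_R(A,B)<1$.
\end{theorem}

This theorem identifies the governing scalar, the \emph{covariance radius}, and trades $P$ and $Q$ for frequencies and directions. In Lyapunov's theorem the directions disappear as well, since a determinant eliminates the eigenvector. The question that remains is whether this last step can be taken for $\rho_R$.

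We show that it cannot be taken at any reasonable size. For large $n$, a criterion of degree $D\ge2$ with one quantifier over $m$ real variables needs $(m+1)\log D\ge cn^2$. At bounded degree the LMI \eqref{eq:lmi} therefore has the fewest unknowns possible, up to a constant factor. With no unknowns the least degree is $2^{\Theta(n^2)}$. The cause is an obstruction of Abel--Ruffini type. For suitable integer pairs, no finite number of nested eigenvalue problems of order at most $2^{cn^2}$ produces $\rho_R$. These statements use no complexity assumption. If Verriest's problem is read as a request for an eigenvalue or frequency-sweeping test of polynomial size, its answer is negative.

We also show that \eqref{eq:lmi} is a complete problem among strict LMIs. None of this difficulty comes from the characteristic roots of \eqref{eq:delay}. Call a pair \emph{spectrally delay-free} if $A$ is Hurwitz and
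\begin{equation}\label{eq:free}
\det(sI-A-zB)=\det(sI-A)\qquad(s,z\in\mathbb C),
\end{equation}
so that the roots are the eigenvalues of $A$ whatever the delay. The lower bounds and the completeness theorem hold within this class.

Section~2 develops the properties of the covariance radius that we need. Section~3 realizes linear equations in semidefinite unknowns as balances and proves completeness. Section~4 constructs a short system of such equations with a solution of very high degree. The main theorems follow in Section~5. Section~6 gives an explicit example, and Section~7 discusses the scope of the results.

\section{Operations on the covariance radius}

By a \emph{transfer matrix} we mean a square matrix function $G(s)=C(sI-A)^{-1}E$ with real $A,C,E$ and Hurwitz $A$. Frequencies range over the compact set $\mathbb R\cup\{\infty\}$, with $G(i\infty)=0$, and $\rho(G)$ denotes the radius of $\{G(i\omega)\}$. The first lemma converts transfer matrices into pairs.

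\begin{lemma}\label{lem:real}
If $G(s)=C(sI-A)^{-1}E$ is a transfer matrix, then $\rho(G)=\rho_R(A,EC)$.
\end{lemma}

\begin{proof}
Let $t>0$ and $K_j=(i\omega_jI-A)^{-1}E$. If the vectors $z_j$ form a balance at level $t$ for the matrices $K_jC$, then the vectors $Cz_j$ are not all zero and form one for the matrices $CK_j$.

Conversely, let the $v_j$ form such a balance for the $CK_j$, and let $V$ and $Y$ have columns $v_j$ and $K_jv_j$. Then $(CY)(CY)^H\succeq tVV^H$, so $\sqrt t\,V=CYU$ for some contraction $U$. The columns $z_j$ of $Z=t^{-1/2}YU$ satisfy $Cz_j=v_j$. Hence $Y$ has columns $K_jCz_j$, and $YY^H\succeq tZZ^H$. Now apply Theorem~\ref{thm:hum}.
\end{proof}

The delay can be removed from the characteristic function without changing the radius.

\begin{lemma}\label{lem:free}
For every pair of order $n$ with $A$ Hurwitz, there is a spectrally delay-free pair of order $6n$ with the same radius $\rho_R$. If the given pair is rational, the new pair is rational and computable in polynomial time.
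\end{lemma}

\begin{proof}
Let $G(s)=(sI-A)^{-1}B$, and set
\[
N(s)=\frac1{(1+s)^2}\begin{bmatrix}1\\ s\end{bmatrix}\begin{bmatrix}s&-1\end{bmatrix},
\qquad
\widetilde G(s)=G(s+s^{-1})\otimes N(s).
\]
The factor $G(s+s^{-1})$ is realized by $\dot x_1=Ax_1-x_2+Bu$, $\dot x_2=x_1$, with output $x_1$. The state matrix is invertible, and it is Hurwitz because $\re(s+s^{-1})$ and $\re s$ have the same sign. The matrix $N$ is a product of two stable first-order factors. A series connection therefore gives a realization $(\widetilde A,\widetilde E,\widetilde C)$ of $\widetilde G$ of order $4n+2n$, with $\widetilde A$ Hurwitz. Since $N^2=0$, we have $\det(I-z\widetilde G(s))=1$. This is \eqref{eq:free} for $(\widetilde A,\widetilde E\widetilde C)$.

By Lemma~\ref{lem:real} it remains to show that $\rho(\widetilde G)=\rho(G)$. As $\|N(i\nu)\|_2=1$, the metrics $H\otimes I$ give $\rho(\widetilde G)\le\rho(G)$. For the reverse inequality, take a balance $(\omega_j,z_j)$ for $G$ at a positive level and discard the terms at infinite frequency. The equation $\nu-\nu^{-1}=\omega_j$ has two real roots $\nu_j^\pm$, with product $-1$. The unit vectors $u_j^\pm$ proportional to $(1,i\nu_j^\pm)^T$ thus form an orthonormal basis, and $N(i\nu_j^\pm)$ maps $u_j^\mp$ to a unimodular multiple of $u_j^\pm$. Use the direction $z_j\otimes u_j^\mp$ at frequency $\nu_j^\pm$, for both signs. This tensors both sides of \eqref{eq:balance} with $I_2$ and gives a balance for $\widetilde G$ at the same level.
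\end{proof}

The radius of a block triangular family is the largest radius of its diagonal blocks. Indeed, a Euclidean norm induces Euclidean norms on invariant subspaces and quotients, and a diagonal similarity makes the off-diagonal blocks as small as we please. In particular, a direct sum with $(-I,0)$ raises the order of a pair without changing its radius. The same observation yields continuity.

\begin{lemma}\label{lem:cont}
On the set of pairs with $A$ Hurwitz, $\rho_R$ is continuous and is semialgebraic over $\mathbb Q$.
\end{lemma}

\begin{proof}
For $\gamma>0$, the inequality $\rho_R(A,B)<\gamma$ says that $(A,B/\gamma)$ is Riccati-stable. So $\rho_R$ is semialgebraic by the Tarski--Seidenberg theorem. As an infimum of continuous functions, it is upper semicontinuous.

Suppose that pairs of radius less than $\gamma$ converge to $(A,B)$. Let $X_j$ be the resolvent values in an optimal balance for $(A,B)$. For each approximating pair, the values at the same frequencies are simultaneously similar to matrices of norm at most $\gamma$. Along a subsequence these matrices converge, say to $X_j'$. Corresponding words in the $X_j$ and the $X_j'$ have equal traces. Hence the two tuples have the same irreducible diagonal blocks, up to order and similarity \cite[Ch.~XVII, \S3]{LangAlgebra}. They have the same radius, and $\rho_R(A,B)\le\gamma$.
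\end{proof}

Now let $G$ be contractive, meaning that $\|G(i\omega)\|_2\le1$ for all $\omega$. Call a balance \emph{tight} if it has level one and $\sum_j\|z_j\|^2=1$. Taking traces shows that a tight balance satisfies
\begin{equation}\label{eq:tight}
\|G(i\omega_j)z_j\|=\|z_j\|,\qquad
\sum_jG(i\omega_j)z_jz_j^HG(i\omega_j)^H=\sum_jz_jz_j^H .
\end{equation}
By Theorem~\ref{thm:hum}, $\rho(G)=1$ if a tight balance exists, and $\rho(G)<1$ otherwise. Tight balances also determine how the radius responds to a scalar filter.

\begin{proposition}\label{prop:var}
Let $G$ be a contractive transfer matrix with $\rho(G)=1$, and let $g$ be a scalar transfer function. Then
\[
\lim_{\varepsilon\downarrow0}\frac{\rho\bigl((1+\varepsilon g)G\bigr)-1}{\varepsilon}
=\max\sum_j\|z_j\|^2\re g(i\omega_j),
\]
where the maximum is over the tight balances of $G$.
\end{proposition}

\begin{proof}
Write $f=1+\varepsilon g$ and $\rho_\varepsilon=\rho(fG)$, with $\varepsilon$ small. Fix a tight balance and a metric $H=e^{2Y}$, with $Y$ Hermitian. Put
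\[
X_j=G(i\omega_j),\qquad
\gamma=\sup_\omega\|e^Yf(i\omega)G(i\omega)e^{-Y}\|_2,\qquad
\beta_j=\gamma/|f(i\omega_j)| .
\]
The function $\zeta\mapsto e^{\zeta Y}X_je^{-\zeta Y}$ has norm at most $1$ on $\re\zeta=0$ and at most $\beta_j$ on $\re\zeta=1$. By the three-lines theorem,
\[
\|e^{\theta Y}X_jz_j\|^2\le\beta_j^{2\theta}\|e^{\theta Y}z_j\|^2\qquad(0\le\theta\le1).
\]
Equality holds at $\theta=0$, so differentiation there gives
\[
(X_jz_j)^HY(X_jz_j)-z_j^HYz_j\le\|z_j\|^2\log\beta_j .
\]
The left sides sum to zero by \eqref{eq:tight}. Taking the infimum over $H$, we obtain
\begin{equation}\label{eq:lower}
\log\rho_\varepsilon\ge\sum_j\|z_j\|^2\log|f(i\omega_j)|
=\varepsilon\sum_j\|z_j\|^2\re g(i\omega_j)+O(\varepsilon^2).
\end{equation}

For the opposite bound, take an optimal balance $(\omega_j^\varepsilon,z_j^\varepsilon)$ for $fG$ with $\sum_j\|z_j^\varepsilon\|^2=1$. By Theorem~\ref{thm:hum} the number of terms can be fixed. Taking traces gives
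\begin{equation}\label{eq:upper}
\rho_\varepsilon^2\le1+2\varepsilon\sum_j\|z_j^\varepsilon\|^2\re g(i\omega_j^\varepsilon)+O(\varepsilon^2).
\end{equation}
The two estimates imply $\rho_\varepsilon\to1$, so every limit point of these balances is a tight balance of $G$. By compactness and \eqref{eq:upper}, the upper limit of $(\rho_\varepsilon-1)/\varepsilon$ is at most the value of some tight balance. By \eqref{eq:lower}, the lower limit is at least the value of every tight balance.
\end{proof}

The interpolation step is a form of the known convexity of scaled norms; compare \cite{SezginerOverton1990}. It allows us to differentiate the radius with no regularity assumption on the optimal metric.

\section{Universality}

We first construct a pair whose tight balances are the solutions of one prescribed equation
\begin{equation}\label{eq:single}
\sum_{\mu=1}^MV_\mu Y_\mu W_\mu^T=0,\qquad Y_\mu\succeq0 .
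\end{equation}
Here $V_\mu,W_\mu$ are given real matrices, and $Y_\mu$ is an unknown real symmetric matrix of order $k_\mu$. Set
\[
C_\mu=\begin{bmatrix}V_\mu\\ W_\mu\end{bmatrix},\qquad
\Omega=\diag(I_{k_1},2I_{k_2},\ldots,MI_{k_M}),\qquad
J=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix}.
\]
Let $C=[\,C_1\ \cdots\ C_M\ \ 0\,]$ have $2\sum_\mu k_\mu$ columns, and let $\Lambda=\diag(I,-I)$ be partitioned like the rows of $C_\mu$. Define
\begin{equation}\label{eq:pair}
A=J-C^TC,\qquad B=C^T\Lambda C,\qquad G(s)=\Lambda C(sI-A)^{-1}C^T .
\end{equation}
The resulting delay system is a bank of oscillators coupled through present and delayed damping.

\begin{lemma}\label{lem:osc}
Assume that each $C_\mu$ is injective. Then $A$ is Hurwitz, $G$ is contractive, and $\rho(G)=\rho_R(A,B)$. The nonzero vectors of a tight balance occur only at the frequencies $\pm1,\ldots,\pm M$. A tight balance with total weight $\sum_{|\omega_j|=\mu}\|z_j\|^2=p_\mu$ for each $\mu$ exists if and only if $\sum_\mu p_\mu=1$ and \eqref{eq:single} has a solution with $\tr(C_\mu Y_\mu C_\mu^T)=p_\mu$. In particular, $(A,B)$ is Riccati-stable if and only if \eqref{eq:single} has only the zero solution.
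\end{lemma}

\begin{proof}
The eigenvalues of $J$ are $\pm i\mu$. The corresponding eigenvectors are $x=(\xi,\pm i\xi)$ with $\xi\neq0$ supported in block $\mu$, and they satisfy $Cx=C_\mu\xi\ne0$. If $Ax=\lambda x$ with $x\ne0$, then $\re\lambda\,\|x\|^2=-\|Cx\|^2$, and $Cx=0$ would make $x$ an eigenvector of $J$. So $A$ is Hurwitz, and Lemma~\ref{lem:real} gives $\rho(G)=\rho_R(A,B)$.

Given $z\ne0$, let $x=(i\omega I-A)^{-1}C^Tz$ and $y=Cx$, so that $G(i\omega)z=\Lambda y$. Then $(i\omega I-J)x=C^T(z-y)$. Multiplying by $x^H$ gives $\re y^H(z-y)=0$, that is,
\[
\|z\|^2=\|y\|^2+\|z-y\|^2 .
\]
Thus $G$ is contractive. If $\|y\|=\|z\|$, then $z=Cx$ and $Jx=i\omega x$, so $\omega=\pm\mu$ and $z=C_\mu\xi$ for some $\mu$ and $\xi$. Conversely, for such $\omega$ and $z$ the eigenvector $(\xi,\pm i\xi)$ solves $(i\omega I-A)x=C^Tz$, and therefore $G(i\omega)z=\Lambda z$.

By \eqref{eq:tight}, a tight balance is thus a normalized list of vectors $C_\mu\xi$ at frequencies $\pm\mu$ whose covariance commutes with $\Lambda$. That covariance is $\sum_\mu C_\mu Y_\mu C_\mu^T$, where $Y_\mu$ is the sum of the matrices $\xi\xi^H$ at $\pm\mu$. It commutes with $\Lambda$ exactly when its off-diagonal block vanishes, which is \eqref{eq:single}. Every tuple of Hermitian $Y_\mu\succeq0$ arises from such a list. Passing to real parts preserves semidefiniteness, the equation, and the weights.
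\end{proof}

Any system of matrix equations can be brought to the form \eqref{eq:single} at linear cost, in the following measure of size.

\begin{definition}
A \emph{semidefinite system} is a finite set of equations in real unknowns $X_1,\ldots,X_s\succeq0$, each stating that a sum of terms $LX_jR^T$ is zero. Every unknown must occur in some term, and it may occur repeatedly. The \emph{length} of the system is the sum, over all terms, of the order of the unknown in that term.
\end{definition}

\begin{theorem}\label{thm:univ}
From a rational semidefinite system of length $\ell$ with $T$ terms, one can compute in polynomial time a rational pair $(A,B)$ of order $8\ell$ with $A$ Hurwitz, and rational matrices $Q_j>0$, with the following properties.
\begin{enumerate}
\item[(a)] The pair is Riccati-stable if and only if the system has only the zero solution.
\item[(b)] Suppose that the system has a nonzero solution, and let $w_1,\ldots,w_s\in\mathbb Q$. There are rational matrices $A',B_0,B_1$ of order $8\ell(8T+1)$, with $A'$ Hurwitz, such that
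\begin{equation}\label{eq:value}
\lim_{\varepsilon\downarrow0}\frac{\rho_R(A',B_0+\varepsilon B_1)-1}{\varepsilon}
=\max\frac{\sum_jw_j\tr(Q_jX_j)}{\sum_j\tr(Q_jX_j)},
\end{equation}
where the maximum is over the nonzero solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
Give each term $\alpha$ its own copy $X^\alpha$ of its unknown. Link the copies of each unknown in a chain of equations $X^\alpha-X^{\alpha'}=0$, and add for each copy the void equation $I\,X^\alpha\,0^T=0$. The equations now read
\[
\sum_\alpha L_{\nu\alpha}X^\alpha R_{\nu\alpha}^T=0\qquad\text{for all }\nu,
\]
and for each $\alpha$ there are at most four indices $\nu$ with $(L_{\nu\alpha},R_{\nu\alpha})\ne(0,0)$. Assign to these indices distinct columns of a $4\times4$ Hadamard matrix, with entries $h_{\sigma\nu\alpha}=\pm1$ for $\sigma=1,\ldots,4$. The signs for the other indices are immaterial.

Let $V_{\alpha\sigma}$ be the block column with blocks $h_{\sigma\nu\alpha}L_{\nu\alpha}$, indexed by $\nu$. Define $W_{\alpha\sigma}$ in the same way from $R_{\nu\alpha}$. Consider \eqref{eq:single}, with $\mu$ enumerating the $M=4T$ pairs $(\alpha,\sigma)$. Its $(\nu,\nu')$ block is
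\[
\sum_{\alpha,\sigma}h_{\sigma\nu\alpha}h_{\sigma\nu'\alpha}\,L_{\nu\alpha}Y_{\alpha\sigma}R_{\nu'\alpha}^T=0 .
\]
The diagonal blocks say that $X^\alpha=\sum_\sigma Y_{\alpha\sigma}$ solves the system. Conversely, if the $X^\alpha$ solve the system, then $Y_{\alpha\sigma}=X^\alpha/4$ solves \eqref{eq:single}, because the Hadamard columns are orthogonal.

The matrix $C_{\alpha\sigma}^TC_{\alpha\sigma}$ does not depend on $\sigma$, and it is positive definite because of the void equation. Lemma~\ref{lem:osc} now gives a pair of order $2\cdot4\ell$ satisfying (a). Let $Q_j$ be the sum of $C_{\alpha1}^TC_{\alpha1}$ over the copies $\alpha$ of $X_j$. Then $\tr(Q_jX_j)$ is the total weight at the frequencies that belong to $X_j$.

For (b), choose $g(s)=b(s)/(s+1)^{2M}$, with $\deg b<2M$, so that $g(\pm i\mu)=w_j$ whenever $\mu$ belongs to $X_j$. The interpolation data lie in $\mathbb Q(i)$ and are symmetric under conjugation, so $b$ has rational coefficients. By Proposition~\ref{prop:var} and Lemma~\ref{lem:osc}, the right derivative of $\rho((1+\varepsilon g)G)$ at zero is the right side of \eqref{eq:value}. Passing each of the $8\ell$ states of $G$ through a copy of $g$ realizes $(1+\varepsilon g)G$ in order $8\ell(2M+1)$. Only the output matrix depends on $\varepsilon$, and it does so affinely. Lemma~\ref{lem:real} completes the proof.
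\end{proof}

\begin{theorem}\label{thm:complete}
The following problems are equivalent under polynomial-time many-one reductions:
\begin{enumerate}
\item[(i)] deciding whether a rational pair is Riccati-stable;
\item[(ii)] the same problem for spectrally delay-free rational pairs;
\item[(iii)] deciding whether $F_0+\sum_iy_iF_i>0$ has a real solution $y$, for given rational symmetric $F_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Problem (ii) is a case of (i), and (i) is a case of (iii). In (iii), append a diagonal entry $1$ to $F_0$ and a diagonal entry $0$ to the other $F_i$, and let $k$ be the new order. The problem is solvable exactly when the span of the new matrices contains a positive definite matrix. By separation, this happens exactly when the equations $\tr(F_iX)=0$, $i\ge0$, have no nonzero solution $X\succeq0$. These equations can be written as $\sum_{j=1}^kL_jXe_j=0$, where row $i$ of $L_j$ is row $j$ of $F_i$. This is a semidefinite system of length $k^2$. Theorem~\ref{thm:univ}(a) and Lemma~\ref{lem:free} produce an equivalent instance of (ii), of order $48k^2$.
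\end{proof}

An efficient exact test for Riccati stability would thus be an efficient exact test for every strict LMI. Problem (iii) is in turn equivalent to general semidefinite feasibility \cite[\S5.1, Prop.~1]{Meiburg2026}, for which no polynomial-time algorithm is known. The comparison of numbers given by arithmetic circuits \cite{TarasovVyalyi2008} and the solution of simple stochastic games \cite{BLS2024} both reduce to that problem.

\section{A vertex of high degree}

For an unconditional lower bound we need a short semidefinite system with a complicated solution. Generic semidefinite programs are known to have solutions of high algebraic degree \cite{NRS2010}. However, a generic program with an unknown of order $k$ and about $k^2$ constraints has about $k^4$ coefficients, and a pair of order $O(k)$ cannot hold them. In this section we obtain degree $2^{\Omega(k^2)}$ from a bounded number of coefficient matrices.

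Fix an integer $a\ge3$, and put $k=3a+1$ and $q=2a+1$. Complex symmetric $k\times k$ matrices of rank $s$ form a manifold of dimension
\begin{equation}\label{eq:dim}
s(2k-s+1)/2=s(3q-s)/2 .
\end{equation}
Those of rank at most $q$ therefore define an irreducible projective variety $\mathcal D$ of dimension $q^2-1$. By the formula of Harris and Tu \cite{HarrisTu1984}, its degree is
\begin{equation}\label{eq:degree}
d=\prod_{i=0}^{a-1}\frac{\binom{k+i}{a-i}}{\binom{2i+1}{i}}
=\prod_{j=1}^{a}\frac{\binom{4a+1-j}{j}}{\binom{2j-1}{j}}
\ge\prod_{j=1}^a\Bigl(\frac{4a+1-j}{2j-1}\Bigr)^j
\ge\Bigl(\frac32\Bigr)^{a(a+1)/2}.
\end{equation}
In particular $d\ge5$, so the alternating group $\mathfrak A_d$ is simple. We write $\mathfrak S_d$ for the symmetric group.

Fix also a number field $\mathbb F\subset\mathbb R$. We use Hilbert's irreducibility theorem in the following form \cite[Ch.~9]{Lang1983}. For a finite cover of a Zariski-open subset of affine $N$-space, defined over $\mathbb F$, the points of $\mathbb Q^N$ whose fiber has the generic Galois group over $\mathbb F$ are dense in $\mathbb R^N$.

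\begin{definition}
A finite group \emph{involves} $\mathfrak A_d$ if $\mathfrak A_d$ is a quotient of one of its subgroups. An algebraic number is \emph{hard} if the Galois group of its minimal polynomial over $\mathbb F$ involves $\mathfrak A_d$. Otherwise it is \emph{easy}.
\end{definition}

\begin{lemma}\label{lem:hard}
\leavevmode
\begin{enumerate}
\item[(a)] The easy numbers form a field containing $\mathbb F$. Every root of a nonzero polynomial of degree less than $d$ with easy coefficients is easy.
\item[(b)] Let $y(\varepsilon)$ be real analytic on $(0,\varepsilon_0)$ and algebraic over $\mathbb F(\varepsilon)$. If $y(\varepsilon)$ tends to a hard number as $\varepsilon\downarrow0$, then $y(\varepsilon)$ is hard for a dense set of rational $\varepsilon\in(0,\varepsilon_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\mathfrak A_d$ is simple, the finite groups not involving it form a class closed under subgroups, quotients, and extensions. The class contains $\mathfrak S_{d-1}$, because $(d-1)!<d!/2$. The Galois group of a compositum embeds in the product of the Galois groups, so the easy numbers form a field. The coefficients of the given polynomial lie in a Galois extension $\mathbb K/\mathbb F$ whose group is in the class. Adjoin the roots of all conjugates of the polynomial. The resulting field is Galois over $\mathbb F$, and its group over $\mathbb K$ embeds in a product of copies of $\mathfrak S_{d-1}$. Its group over $\mathbb F$ is therefore in the class.

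(b) By analyticity, one irreducible $p\in\mathbb F[\varepsilon,y]$ vanishes on the whole graph. The polynomial $p(0,\cdot)$ is nonzero and vanishes at the limit. Let $\mathbb K$ be the splitting field of $p$ over $\mathbb F(\varepsilon)$, and let $\mathcal O$ be a discrete valuation ring of $\mathbb K$ above $\varepsilon=0$. Its residue field is Galois over $\mathbb F$, and the Galois group is a quotient of the decomposition subgroup of $\operatorname{Gal}(\mathbb K/\mathbb F(\varepsilon))$. By Gauss's lemma, $p$ splits into linear factors over $\mathcal O$, so $p(0,\cdot)$ splits in the residue field. Hence $\operatorname{Gal}(\mathbb K/\mathbb F(\varepsilon))$ involves $\mathfrak A_d$. By Hilbert's theorem, $p(\varepsilon,\cdot)$ is irreducible with this Galois group for a dense set of rational $\varepsilon$.
\end{proof}

The next lemma shows that two matrix products can take the place of $q^2$ generic linear forms on $\mathcal D$. Related constructions appear in the theory of rank condensers \cite{ForbesGuruswami2015}.

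\begin{lemma}\label{lem:cond}
There are $L_1,L_2,R_1,R_2\in\mathbb Q^{q\times k}$ such that
\[
\Psi(X)=L_1XR_1^T+L_2XR_2^T
\]
is nonzero for every nonzero complex symmetric $X$ of rank at most $q$.
\end{lemma}

\begin{proof}
Fix $X$ of rank $s$, where $1\le s\le q$, and write $X=EE^T$ with $E\in\mathbb C^{k\times s}$ injective. Then $\Psi(X)=UV^T$, where $U=[L_1E\ \ L_2E]$ and $V=[R_1E\ \ R_2E]$. The linear map from complex coefficients $(L_1,L_2,R_1,R_2)$ to pairs $(U,V)$ of $q\times2s$ matrices is onto. The pairs with $\operatorname{rank}U=j$ and $UV^T=0$ have codimension
\[
(q-j)(2s-j)+jq=s(2q-s)+(s-j)^2\ge s(3q-s)/2 .
\]
By \eqref{eq:dim}, the matrices $X$ of rank $s$, taken up to scale, have dimension $s(3q-s)/2-1$. The coefficients for which $\Psi$ annihilates some such $X$ therefore lie in a proper algebraic subset. Choose a rational point outside these $q$ subsets.
\end{proof}

\begin{proposition}\label{prop:vertex}
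There are a rational two-dimensional subspace $\Pi\subset\mathbb R^{q\times q}$ and a rational linear form $\lambda$ such that
\[
\mathcal L=\{X=X^T\in\mathbb R^{k\times k}:\ \Psi(X)\in\Pi,\ \lambda(X)=0\}
\]
contains a matrix $X_*\succeq0$ of trace one with the following properties.
\begin{enumerate}
\item[(a)] Some entry of $X_*$ is hard, and all entries are algebraic.
\item[(b)] If $P_*$ is the orthogonal projector onto $\ker X_*$, then every $X\in\mathcal L$ with $P_*XP_*=0$ is a multiple of $X_*$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cond}, $\Psi$ induces a linear projection $\pi:\mathcal D\to\mathbb P^{q^2-1}$ whose center misses $\mathcal D$. Such a projection is finite. The dimensions agree, so $\pi$ is onto and has degree $d$. Over a dense Zariski-open set $\mathcal U$, each fiber consists of $d$ points of rank exactly $q$ at which the differential of $\pi$ is invertible.

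The matrices $EE^T$ with real injective $E\in\mathbb R^{k\times q}$ are Zariski dense in $\mathcal D$, so one of them lies over $\mathcal U$. Real matrices of rank $q$ close to it are also positive semidefinite. By the inverse function theorem, $\pi$ maps a neighborhood of this point in $\mathcal D(\mathbb R)$ diffeomorphically onto an open subset $\mathcal U_+$ of $\mathcal U(\mathbb R)$.

Bertini's theorem \cite[Thm.~3.3.1]{Lazarsfeld2004} states that the preimage of a general line, under a dominant morphism from an irreducible variety to projective space, is irreducible. The real lines meeting $\mathcal U_+$ form a nonempty open set. We may therefore choose a rational line $\mathbb P(\Pi)$ that meets $\mathcal U_+$ and has irreducible preimage $\Gamma$. The curve $\Gamma$ is defined over $\mathbb Q$, and it has degree $d$ because $\pi$ projects it $d$-to-one onto a line. Above $\mathcal U_+$ it contains a smooth real arc of positive semidefinite matrices. At a point $X_0$ of this arc, with kernel projector $P_0$, the tangent plane of the cone over $\Gamma$ is
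\begin{equation}\label{eq:tangent}
\{X:\ P_0XP_0=0,\ \Psi(X)\in\Pi\}.
\end{equation}

By the uniform position theorem \cite[Ch.~III, \S1]{ACGH1985}, the generic hyperplane section of an irreducible complex projective curve of degree $d$ has monodromy group $\mathfrak S_d$. The generic section of $\Gamma$ thus has Galois group $\mathfrak S_d$ over $\mathbb C$, and hence over $\mathbb F$. The real forms $\lambda$ whose zero set crosses the arc transversally make up a nonempty open set. By Hilbert's theorem, this set contains a rational $\lambda$ for which the $d$ points of $\Gamma\cap\{\lambda=0\}$ have Galois group $\mathfrak S_d$ over $\mathbb F$.

Let $X_*$ be the crossing point, scaled to trace one. Transversality and \eqref{eq:tangent} give (b). The entries of $X_*$ generate an extension of $\mathbb F$ of degree $d$. It has no proper intermediate field, since $\mathfrak S_{d-1}$ is maximal in $\mathfrak S_d$. Any entry outside $\mathbb F$ therefore generates it and is hard.
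\end{proof}

\section{Main theorems and bounds}

We now transfer the Galois group of $X_*$ to a covariance radius. The notation of Section~4 remains in force.

\begin{proposition}\label{prop:pair}
There is an absolute constant $c_0$ such that, for every $a\ge3$ and every real number field $\mathbb F$, some rational pair of order at most $c_0a$ has $A$ Hurwitz and $\rho_R(A,B)$ hard.
\end{proposition}

\begin{proof}
Let $\mathcal K=\{X\in\mathcal L:X\succeq0,\ \tr X=1\}$, a compact set. We choose an objective that is optimized at $X_*$, encode it in a short system, and apply Theorem~\ref{thm:univ}(b).

\emph{The objective.} By Proposition~\ref{prop:vertex}(b), the map $X\mapsto P_*XP_*$ is injective on the traceless matrices in $\mathcal L$. In the Frobenius norm there is thus a $\delta>0$ with
\[
\tr\bigl(P_*(X-X_*)\bigr)=\tr(P_*XP_*)\ge\|P_*(X-X_*)P_*\|\ge2\delta\|X-X_*\|\qquad(X\in\mathcal K).
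\]
The rational symmetric matrices $Z$ with $\|Z-P_*\|<\delta$ span all rational symmetric matrices. Since the easy numbers form a field, one such $Z$ makes $\theta=\tr(ZX_*)$ hard. It satisfies
\begin{equation}\label{eq:sharp}
\tr(ZX)-\theta\ge\delta\|X-X_*\|\qquad(X\in\mathcal K).
\end{equation}

\emph{The system.} Let $S$ be the nilpotent shift of order $k$, with $Se_i=e_{i+1}$ for $i<k$. Given a rational $k\times k$ matrix $K$, introduce unknowns $U,Y\succeq0$ of order $k$ and the equations
\begin{equation}\label{eq:gadget}
U=SUS^T+KXK^T,\qquad SY=YS,\qquad e_1^TYe_1=e_k^TUe_k .
\end{equation}
The first gives $U=\sum_{j\ge0}S^jKXK^T(S^T)^j$, whose last diagonal entry is $\tr(KXK^T)$. A symmetric matrix that commutes with $S$ is scalar. For each $X\succeq0$, these seven-term equations therefore have exactly one semidefinite solution. It is linear in $X$, and $Y=\tr(KXK^T)I$. For symmetric $F$, the two choices $K=(I\pm F)/2$ give unknowns $Y_\pm$ with $Y_+-Y_-=\tr(FX)I$.

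Choose a rational basis $M_1,M_2$ of $\Pi$. Composing $\Psi$ with a rational projection onto $\Pi$, we obtain rational forms $\lambda_1,\lambda_2$ such that $\mathcal L$ is defined by
\begin{equation}\label{eq:L}
\Psi(X)=\lambda_1(X)M_1+\lambda_2(X)M_2,\qquad\lambda(X)=0 .
\end{equation}
Introduce $Y_\pm$ as above for each of the five forms $\lambda_1,\lambda_2,\lambda,\tr X,\tr(ZX)$. With the unknowns belonging to $\lambda_i$ we have $\lambda_i(X)M_i=[M_i\ \ 0](Y_+-Y_-)[I\ \ 0]^T$, so \eqref{eq:L} takes eight terms. The result is a semidefinite system with $78$ terms and length $78k$. Up to scale, its nonzero solutions correspond to the points of $\mathcal K$.

\emph{The value.} For this system the denominator in \eqref{eq:value} is a rational linear form $\phi(X)$, positive on $\mathcal K$. For a scalar unknown $yI$, the quantity $\tr(Q_j\,yI)$ is a positive rational multiple of $y$. Given $t\in\mathbb Q$, we can therefore choose the weights so that the right side of \eqref{eq:value} is
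\[
v(t)=\max_{X\in\mathcal K}\frac{t-\tr(ZX)}{\phi(X)} .
\]
The form $\phi$ does not depend on $t$. On $\mathcal K$ we have
\[
\frac{t-\tr(ZX)}{\phi(X)}-\frac{t-\theta}{\phi(X_*)}
=-\frac{\tr(ZX)-\theta}{\phi(X)}+(t-\theta)\Bigl(\frac1{\phi(X)}-\frac1{\phi(X_*)}\Bigr).
\]
Since $1/\phi$ is Lipschitz and bounded away from zero on $\mathcal K$, \eqref{eq:sharp} makes this expression nonpositive for all $t$ close to $\theta$. For such $t$, $v(t)=(t-\theta)/\phi(X_*)$. Two distinct rational choices $t_1,t_2$ give
\[
\theta=\frac{t_2v(t_1)-t_1v(t_2)}{v(t_1)-v(t_2)},
\]
so one of $v(t_1),v(t_2)$ is hard.

For that choice, Theorem~\ref{thm:univ}(b) gives rational $A',B_0,B_1$ of order at most an absolute constant times $a$, for which
\[
y(\varepsilon)=\bigl(\rho_R(A',B_0+\varepsilon B_1)-1\bigr)/\varepsilon
\]
has a hard limit. By Lemma~\ref{lem:cont}, $y$ is semialgebraic over $\mathbb Q$. It is therefore algebraic over $\mathbb Q(\varepsilon)$ and analytic on some interval $(0,\varepsilon_0)$. Lemma~\ref{lem:hard}(b) supplies a rational $\varepsilon$ at which $y(\varepsilon)$, and hence the radius, is hard.
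\end{proof}

Say that a number is \emph{$N$-spectral over $\mathbb F$} if it can be obtained from $\mathbb F$ in finitely many steps, each of which is an arithmetic operation or the selection of an eigenvalue of a matrix of order at most $N$ whose entries have already been obtained. The number of steps is not limited. For $N\ge2n$, the steps can carry out singular value decompositions and positive square roots of $n\times n$ matrices, and find stabilizing solutions of algebraic Riccati equations of order $n$, nested to any depth.

For the upper bounds, and for the passage from numbers to criteria, we use effective quantifier elimination \cite[Thm.~14.16]{BPR2006}. Consider a formula with one quantifier over $\mathbb R^m$ and polynomials of degree at most $D\ge2$. It is equivalent to a quantifier-free formula over the same coefficient field, in which all degrees are at most
\begin{equation}\label{eq:qe}
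D^{c_1(m+1)} .
\end{equation}
The constant $c_1$ is absolute. In particular, the bound does not depend on the number of polynomials.

\begin{theorem}\label{thm:abel}
There are absolute constants $c,c'>0$ and $n_0$ such that the following hold for every $n\ge n_0$ and every real number field $\mathbb F$, with $N=2^{cn^2}$.
\begin{enumerate}
\item[(a)] Some spectrally delay-free integer pair of order $n$ has a radius $\rho_R$ that is not $N$-spectral over $\mathbb F$.
\item[(b)] The rational pairs whose radius is not $N$-spectral over $\mathbb F$ are dense in some nonempty open set of pairs of order $n$ with $A$ Hurwitz.
\item[(c)] For every real pair of order $n$ with $A$ Hurwitz, $\rho_R(A,B)$ is an eigenvalue of one matrix of order at most $2^{c'n^2}$ over the field generated by the entries of $A$ and $B$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $a=\lfloor n/(6c_0)\rfloor$. By \eqref{eq:degree}, $d>2^{cn^2}$ for suitable $c$ and $n_0$. By Lemma~\ref{lem:hard}(a), every $N$-spectral number is then easy.

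(a) Apply Lemma~\ref{lem:free} to the pair of Proposition~\ref{prop:pair}, and raise the order to $n$ by a direct sum with $(-I,0)$. Multiply both matrices by a positive common denominator. This only rescales frequency, so it preserves the radius and \eqref{eq:free}.

(b) Regard the pair just constructed as a point $x_0\in\mathbb Q^{2n^2}$. Being semialgebraic, $\rho_R$ is analytic outside the zero set of a nonzero polynomial $\Delta$. Choose an open ball $\mathcal B$ on whose closure the lowest-order homogeneous part of $\xi\mapsto\Delta(x_0+\xi)$ does not vanish. For small $\varepsilon_0$, the open set
\[
\{x_0+\varepsilon\xi:\ \xi\in\mathcal B,\ 0<\varepsilon<\varepsilon_0\}
\]
avoids the zeros of $\Delta$ and consists of pairs with $A$ Hurwitz. For rational $\xi\in\mathcal B$, the function $\rho_R(x_0+\varepsilon\xi)$ is analytic on $(0,\varepsilon_0)$ and algebraic over $\mathbb Q(\varepsilon)$. By Lemma~\ref{lem:cont} it tends to the hard number $\rho_R(x_0)$. Lemma~\ref{lem:hard}(b) gives a dense set of rational pairs with hard radius on each of these segments.

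(c) By homogeneity, Riccati stability is equivalent to the existence of symmetric $P,Q$ and square $U_1,U_2$ such that $P=I+U_1U_1^T$ and the matrix in \eqref{eq:lmi} equals $-I-U_2U_2^T$. These are quadratic equations in the entries of $A,B$ and $O(n^2)$ unknowns. Apply \eqref{eq:qe} to the pair $(A,tB)$, with $t$ free. The formula defines the set $\{t:|t|\rho_R(A,B)<1\}$. If $\rho_R>0$, the endpoint $1/\rho_R$ must be a root of a nonzero polynomial in the quantifier-free description. So $\rho_R$ has degree $2^{O(n^2)}$ over the field of the entries, and a companion matrix serves. The case $\rho_R=0$ is trivial.
\end{proof}

Part (b) shows that the obstruction cannot be avoided by a genericity assumption. The use of Galois groups to exclude exact solution methods in optimization goes back to Bajaj \cite{Bajaj1988}. Here it also limits every algebraic characterization of the stable pairs.

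\begin{definition}
Let $m\ge0$ and $D\ge2$. A \emph{criterion of degree $D$ with $m$ auxiliary variables} is a statement of the form
\[
\exists y\in\mathbb R^m\ \ \Phi(A,B,y)\qquad\text{or}\qquad\forall y\in\mathbb R^m\ \ \Phi(A,B,y),
\]
where $\Phi$ is a finite Boolean combination of real polynomial equations and inequalities of degree at most $D$. The number of polynomials is unrestricted, and $\Phi$ may depend on $n$ in any way.
\end{definition}

\begin{theorem}\label{thm:main}
There is an absolute constant $c''>0$ with the following property. Let $n\ge n_0$, and suppose that a criterion of degree $D$ with $m$ auxiliary variables agrees with Riccati stability on all spectrally delay-free pairs of order $n$. Then
\begin{equation}\label{eq:main}
(m+1)\log_2D\ \ge\ c''n^2 .
\end{equation}
Conversely, Riccati stability of arbitrary pairs of order $n$ has a criterion with $D=2$ and $m=O(n^2)$, and a criterion with $m=0$ and $D=2^{O(n^2)}$.
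\end{theorem}

\begin{proof}
Fix the shape of the criterion and regard its coefficients as variables. Correctness on the spectrally delay-free pairs is a first-order condition on these coefficients, defined over $\mathbb Q$. By Tarski's transfer principle, we may take the coefficients in a real number field $\mathbb F$.

Let $(A,B)$ be the pair of Theorem~\ref{thm:abel}(a) for this field. Every pair $(A,tB)$ with real $t$ is spectrally delay-free. Applied to these pairs, the criterion thus defines the interval $|t|<1/\rho_R(A,B)$. By \eqref{eq:qe}, its endpoint is a root of a nonzero polynomial over $\mathbb F$ of degree at most $D^{c_1(m+1)}$. Since $\rho_R(A,B)$ is not $2^{cn^2}$-spectral, $D^{c_1(m+1)}>2^{cn^2}$. This is \eqref{eq:main}.

The first converse statement was shown in the proof of Theorem~\ref{thm:abel}(c). The second follows from it by \eqref{eq:qe}.
\end{proof}

Theorem~\ref{thm:main} covers the usual forms of a spectral test. Suppose that a matrix has order at most $N\ge2$ and that its entries are polynomials of degree at most $N$ in $A$, $B$, and $y$. The statements that it is Hurwitz, Schur stable, definite, or free of real or imaginary eigenvalues each quantify over a single eigenvalue. By \eqref{eq:qe} they have quantifier-free descriptions of degree $N^{O(1)}$. A test that combines such statements and sweeps over a bounded number of parameters therefore needs $N=2^{\Omega(n^2)}$. This excludes even compound matrices of $A$ and $B$ and their $n$-fold Kronecker products. If $N$ is polynomial in $n$, the test must sweep over $\Omega(n^2/\log n)$ parameters.

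The boundary of the set of Hurwitz matrices lies in the zero set of $\det(A\otimes I+I\otimes A)$, a polynomial of degree $n^2$. Riccati stability has no comparable determinant.

\begin{corollary}\label{cor:boundary}
For $n\ge n_0$, a nonzero real polynomial that vanishes at all pairs of order $n$ with $A$ Hurwitz and $\rho_R(A,B)=1$ has degree greater than $2^{cn^2}$.
\end{corollary}

\begin{proof}
As above, we may assume that the polynomial $f$ has coefficients in a real number field $\mathbb F$. By Theorem~\ref{thm:abel}(b), there is a rational pair with $f(A,B)\ne0$ whose radius is not $2^{cn^2}$-spectral over $\mathbb F$. The polynomial $t\mapsto f(A,tB)$ is nonzero and vanishes at $1/\rho_R(A,B)$.
\end{proof}

\section{A six-dimensional example}

The bounds above are asymptotic, but the construction of Section~3 is informative already with three scalar unknowns. It shows that no test of pure Hurwitz type exists at any size, and that products of resolvent values need not approach the radius.

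\begin{example}
In \eqref{eq:single}, take $W_1=W_2=W_3=1$ and
\[
V_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad
V_2=\begin{bmatrix}0\\1\end{bmatrix},\qquad
V_3=\begin{bmatrix}x\\y\end{bmatrix}.
\]
With $\Omega=\diag(1,2,3)$ and $\mathbf 1=(1,1,1)^T$, the pair \eqref{eq:pair} is
\[
A=\begin{bmatrix}-K-\mathbf 1\mathbf 1^T&\Omega\\-\Omega&0\end{bmatrix},\qquad
B=\begin{bmatrix}K-\mathbf 1\mathbf 1^T&0\\0&0\end{bmatrix},\qquad
K=\begin{bmatrix}1&0&x\\0&1&y\\x&y&x^2+y^2\end{bmatrix}.
\]
Equation \eqref{eq:single} reads $Y_1+xY_3=Y_2+yY_3=0$. By Lemma~\ref{lem:osc},
\[
(A,B)\text{ is Riccati-stable}\quad\Longleftrightarrow\quad x>0\ \text{ or }\ y>0 .
\]
This region is not of the form $\{f_1>0,\ldots,f_s>0\}$ with polynomial $f_i$. Otherwise some $f_i$ would vanish at infinitely many points of the negative $x$-axis, and hence at the stable point $(1,0)$. In view of the Routh--Hurwitz inequalities, no real matrix with entries polynomial in $A$ and $B$ is Hurwitz exactly on the Riccati-stable pairs of order six.

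Now let $x,y<0$, so that $\rho_R(A,B)=1$. The only vectors whose norm is preserved by a value of $G$ are the multiples of $(V_\mu,1)$, and they are sent to multiples of $(V_\mu,-1)$. No $V_\mu$ equals any $-V_\nu$. By compactness, $\|G(i\omega)G(i\omega')\|_2\le\beta$ for some $\beta<1$ and all $\omega,\omega'$. A product of values of $G$ has the same nonzero eigenvalues as the corresponding product of the matrices $(i\omega I-A)^{-1}B$. Squaring a product $W$ of $j$ such matrices shows that its spectral radius satisfies $r(W)^{1/j}\le\sqrt\beta$. The finite-word lower bounds of \cite{Humpherys2026} therefore stay uniformly below $\rho_R$ for this pair.
\end{example}

\section{Discussion}

Theorem~\ref{thm:main} explains the form of the two known characterizations of Riccati stability. The LMI quantifies over metrics, and Theorem~\ref{thm:hum} quantifies over frequencies and directions. A criterion of bounded degree has to quantify over order $n^2$ real numbers of some kind. They can all be eliminated, but the degree then rises to $2^{\Theta(n^2)}$. Since \cite{Humpherys2026} identifies $\rho_R$ with an instance of the operator-space spectral radius of Shalit and Shamovich \cite{ShalitShamovich2025}, Theorem~\ref{thm:abel} also shows that this radius is not in general obtainable from ordinary eigenvalue problems of polynomial size.

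The results concern exact, finite criteria. They do not exclude formulas involving limits, and they do not affect the approximation of $\rho_R$ by semidefinite programming. Nor does a large degree imply a large running time, so the exact decision problem remains tied to semidefinite feasibility by Theorem~\ref{thm:complete}. We have not optimized the constants, and our proof gives a very small $c$ and a very large $n_0$.

Two questions remain. For criteria of polynomial degree, the least number of auxiliary variables lies between order $n^2/\log n$ and order $n^2$, and we do not know whether the logarithm can be removed. It would also be useful to know the degree and Galois group of $\rho_R$ in small dimensions.

\section*{Disclosure of AI assistance}

This manuscript was written by an AI system. Its proofs have not been checked in a proof assistant.

\end{document}
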